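# MQ-Learning in Extensive Games with Perfect Recall: The Information Structures That Guarantee Convergence

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In MQ-learning, an agent keeps a running average of the rewards that follow each of its moves and usually picks the move with the highest average. Huang and Sycara proposed the rule for extensive games with complete information and left incomplete information open. We determine exactly which finite game forms with perfect recall lead these agents to sequential equilibrium for almost all rewards. Exploration is taken to be small, and learning rates are either small constants or decreasing powers of the visit count. The condition is that every mover knows what all earlier movers knew and did. Every other form has an open set of rewards on which convergence fails with probability one, from all initial values. With constant rates the failure can be made extreme: a node that is almost never reached in any coarse correlated equilibrium is reached by the learners almost as often as chance permits.

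**Keywords:** Multi-agent systems, Reinforcement learning, Extensive games, Information structures.

## 1. INTRODUCTION

The simplest way to learn a task is to repeat what has paid well. An agent that learns this way needs no model of its environment. When the environment contains other learners, however, the rewards it records for an action depend on what the others happened to be doing whenever it tried that action.

Huang and Sycara [6] studied this difficulty in extensive games with complete information, meaning games in which each player knows the node at which it moves. They argued by induction from the leaves that reinforcement leads to the subgame perfect equilibrium without any beliefs about opponents. Jehiel and Samet [7] proved almost sure convergence for a version of the rule that uses sample averages. Both papers name incomplete information as the next problem. It is the usual case in negotiation, where a party's valuation is private.

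We settle this problem for Huang and Sycara's value-based algorithm, MQ-learning, in finite games with perfect recall. Call a game form *transparent* if every mover knows the information sets and actions of all earlier movers. Our contributions are as follows.

1. With small exploration, and with either small constant learning rates or rates $n^{-\omega}$ for $0<\omega\le1$, the empirical distribution of play approaches a sequential equilibrium for almost all rewards **if and only if** the form is transparent.
2. With small constant rates, every non-transparent form has an open set of rewards on which both play and average rewards stay away from all coarse correlated equilibria. This holds for the stochastic algorithm itself, almost surely and from any initial values.
3. With small constant rates, average play fails to be optimal even in a two-player zero-sum game with five leaves.

The main work lies in the "only if" direction. A game without a pure equilibrium does not suffice for it, because greedy actions might alternate with the equilibrium frequencies, as they do in fictitious play. We show that the agents instead fall repeatedly into one non-equilibrium profile, and that they return to it much faster than they leave it.

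Section 2 defines the games and Section 3 the learning process. Section 4 treats transparent forms, and Section 5 treats all others. Section 6 gives the zero-sum example. Section 7 reviews related work, and Section 8 concludes.

## 2. EXTENSIVE GAMES WITH INCOMPLETE INFORMATION

A *game form* is a finite tree, of depth $H$, in which each non-leaf node belongs to chance or to a player. Chance uses fixed positive probabilities. Each player's nodes are partitioned into information sets. All nodes of an information set $K$ offer the same actions, of which there are at least two. A *game* is a form together with a reward $r_k(z)$ for each player $k$ and leaf $z$.

A *move* is a pair $e=(K,a)$, where $a$ is an action at $K$. For a node $x$, let $E(x)$ be the set of moves on the path from the root to $x$, and let $p(x)$ be the product of the chance probabilities on that path. No strategy profile reaches $x$ with probability above $p(x)$.

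We always assume *perfect recall*: the owner of an information set has made the same sequence of moves on the paths to all of its nodes. In particular, no path meets an information set twice.

**Definition 1:** A form is *transparent* if $E(x)=E(y)$ whenever $x$ and $y$ lie in the same information set.

Complete-information forms are transparent. So is a single offer made to a privately informed buyer. If the uninformed seller moves again after a rejection, the form is no longer transparent, although every action is observed. Figure 1 shows a small non-transparent form.

```
              chance
          1/2 /    \ 1/2
             J      \
        Out / \ In   \
           *   x ---- y        I = {x, y}
             C/ \D  C/ \D
             *   *  *   *
```

*Figure 1: Player 1 moves at J. Player 2 moves at I without knowing whether player 1 has moved.*

We use two solution concepts. In a *sequential equilibrium*, each player acts optimally at each information set, under beliefs that are limits of those induced by completely mixed profiles approaching the equilibrium. One always exists, and it is a Nash equilibrium [9]. We identify it with its strategy profile.

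A *coarse correlated equilibrium* (CCE) is a distribution over pure profiles against which no player gains by switching to a fixed strategy. Every Nash or correlated equilibrium induces a CCE.

A transparent game can be solved backward. Under any completely mixed profile, the players' moves contribute the same factor to the probability of every node in $K$. Hence the belief at $K$ is proportional to $p(\cdot)$. Moreover, $|E(x)|$ is constant on each information set and increases from one player's node to the next along a path.

Process the information sets in decreasing order of this number. Let $q^*(K,a)$ be the owner's expected reward from $a$, under that belief and with later sets playing $\pi^*$. Let $\pi^*(K)$ maximize $q^*(K,\cdot)$.

The rewards are *generic* if every maximizer is unique. Different actions at $K$ lead to disjoint sets of leaves, so the non-generic rewards lie in finitely many hyperplanes. For generic rewards, the same induction shows that $\pi^*$ is the only sequential equilibrium.

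## 3. LEARNING IN EXTENSIVE GAMES

### 3.1 The algorithm

The game is played in episodes $t=1,2,\dots$. The owner of each move $e$ keeps a value $q^t(e)$. Before an episode, one action of highest value at each information set is declared *greedy*, with ties broken arbitrarily. Player $k$ takes the greedy action with probability $1-\beta_k\sigma$ and otherwise picks one of the remaining actions uniformly. If the episode ends at leaf $z$, every move $e$ that player $k$ used is updated by

$$q^{t+1}(e)=(1-\alpha^t(e))\,q^t(e)+\alpha^t(e)\,r_k(z).$$

Other values are unchanged. We consider two kinds of learning rates.

* *Constant rates:* $\alpha^t(e)=w_k\gamma$, as in [6].
* *Counting rates:* $\alpha^t(e)=n^{-\omega}$ at the $n$th use of $e$. The case $\omega=1$ is the averaging rule of [7].

The numbers $\beta_k,w_k,\omega\in(0,1]$ are fixed throughout.

We say that a statement holds *for patient players* if, for every sufficiently small $\sigma>0$ and then every sufficiently small $\gamma>0$, it holds with probability one from all initial values. For counting rates there is no condition on $\gamma$.

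Let $\nu_t$ be the empirical distribution of the first $t$ leaves, let $\nu^\pi$ be the leaf distribution of a profile $\pi$, and let $\|\cdot\|$ denote total variation.

**Definition 2:** MQ-learning is *collectively convergent* in a game if there is a sequential equilibrium $\pi$ such that, for every $\varepsilon>0$, patient players satisfy $\limsup_t\|\nu_t-\nu^\pi\|\le\varepsilon$.

This implies the convergence of average rewards considered in [6].

### 3.2 Drift and noise

Put $\gamma_t=\gamma$ for constant rates and $\gamma_t=t^{-\omega}$ for counting rates. The *duration* of a set of episodes is the sum of their $\gamma_t$. Its *weighted frequency* up to episode $n$ is its share of the duration of episodes $1,\dots,n$.

Call rates in $(0,1]$ *regular* if they are determined before each episode and, for some constants $\Lambda$ and $t_0$,

$$\gamma_t/\Lambda\le\alpha^t(e)\le\Lambda\gamma_t\qquad(t\ge t_0).$$

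Constant rates are regular. For fixed $\sigma$, each move is used in each episode with probability bounded below. Counting rates therefore satisfy such bounds from some random episode on, almost surely.

This is enough, by the following *clipping argument*. On the event that the rates obey given bounds from episode $n$ on, the process coincides with one whose rates are clipped to those bounds from episode $n$ on. Almost sure conclusions about the clipped process hold on that event, and we take the union over $n$. So we may assume that rates are regular.

The weight of the initial value in $q^t(e)$ tends to zero almost surely. Hence, from some finite stopping time on, every $q^t(e)$ stays within $1/4$ of the interval spanned by its owner's rewards at the leaves following $e$. We consider only episodes after that time. Rewards and values are then bounded in absolute value by a constant $B\ge2$.

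The *drift* of a quantity in episode $t$ is its conditional expected change divided by $\gamma_t$. The drift of $q(e)$ is

$$\frac{\alpha^t(e)}{\gamma_t}\,\Pr(e\text{ is used})\,\bigl(m^t(e)-q^t(e)\bigr),\tag{1}$$

where $m^t(e)$ is the owner's expected reward given that $e$ is used. Here probabilities and expectations are conditional on the past. The *noise* is the actual change minus the expected change.

Given $L\ge1$, the *block* starting at $t$ is the shortest run of episodes from $t$ with duration at least $L$. Given $\xi>0$, a block is *quiet* if, for every move, each single change and the total noise over each subinterval are at most $\xi$ in absolute value.

The noise terms are martingale differences of order $\gamma_t$, and the squares of their bounds sum to order $\gamma_t$ over the block. By Azuma's maximal inequality,

$$\Pr(\text{the block starting at }t\text{ is not quiet}\mid\text{past})\le c_1e^{-c_2/\gamma_t},\tag{2}$$

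where $c_1,c_2>0$ do not depend on $t$ or $\gamma$.

**Lemma 1:** Let $F$ be a fixed linear function of the values, and consider an interval of duration $s$ in a quiet block. Suppose that the drift of $F$ is at most $\mu$ whenever $F\ge a$, apart from exceptional episodes of total duration at most $\zeta$. Then

$$F_{\rm end}\le\max\{F_{\rm start}+\mu s,\ a+\max(\mu,0)\,s\}+o(1),$$

where $o(1)$ tends to zero with $\xi+\zeta$.

**Proof:** If every episode begins with $F\ge a$, sum the changes. Otherwise sum them from just after the last episode that begins with $F<a$, at which point $F\le a+o(1)$. Drifts are bounded, so the noise and the exceptional episodes contribute $o(1)$. □

Applying Lemma 1 to $\pm q(e)$ and using (1) gives a *tracking property*. For each $\eta>0$ there is a duration $L_0$, independent of $L$, $\xi$ and $\gamma$, with the following property when $\xi$ is small. If $m^t(e)$ stays in a fixed interval from some point of a quiet block on, then after a further duration $L_0$, $q(e)$ stays within $\eta$ of that interval for the rest of the block.

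Finally, partition the episodes into consecutive blocks. Suppose a set of episodes has conditional expected share at most $\varepsilon$ of the duration of each late block. By the strong law for martingales, its upper weighted frequency is then at most $\varepsilon$ almost surely.

## 4. MQ-LEARNING IN TRANSPARENT FORMS

In transparent forms, the induction of [6, 7] goes through with little change.

**Theorem 1:** In a transparent form with generic rewards, MQ-learning is collectively convergent under both kinds of rates.

**Proof:** Let $\Delta>0$ be the smallest margin by which an action $\pi^*(K)$ beats another action under $q^*$. Suppose the greedy actions agree with $\pi^*$ at all information sets following $K$. Since the belief at $K$ does not depend on strategies,

$$|m^t(K,a)-q^*(K,a)|\le2BH\sigma.$$

Choose $\sigma$ so that this is below $\Delta/4$, and use the tracking property with $\eta=\Delta/8$. After a further duration $L_0$ of a quiet block, the greedy action at $K$ is also $\pi^*(K)$. By induction, the greedy profile equals $\pi^*$ throughout a quiet block after an initial duration $H(L_0+1)$.

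For constant rates, take $L$ large and then $\gamma$ small. By (2), the episodes with any other greedy profile have upper frequency at most $\varepsilon/2$.

For counting rates, (2) is summable over $t$. Almost surely the blocks starting at all late episodes are quiet, so the greedy profile is eventually always $\pi^*$.

When the greedy profile is $\pi^*$, the law of the leaf is within $H\sigma$ of $\nu^{\pi^*}$. Taking $H\sigma\le\varepsilon/2$ and applying the strong law finishes the proof. □

Opponents with fixed behavior strategies can be treated as chance, after deleting branches of probability zero. The resulting one-player form is transparent by perfect recall. So individual convergence needs no further condition on information.

**Corollary 1:** Fix any form with perfect recall and behavior strategies for all players but one. For almost all rewards and every $\varepsilon>0$, a patient single learner's long-run average reward is within $\varepsilon$ of the best it can obtain.

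## 5. MQ-LEARNING IN NON-TRANSPARENT FORMS

Fix a non-transparent form with perfect recall.

### 5.1 Constructing the rewards

Among the pairs of nodes $x,y$ in a common information set $I$ with $E(x)\ne E(y)$, choose one of least total depth. Say that their paths *conflict* at an information set if both pass through it and take different actions.

There is at most one conflict. Indeed, suppose there are conflicts at $J$ and $J'$, with $J$ earlier on the path to $x$. By minimality, the nodes of $J'$ on the two paths have the same sets of earlier moves. The paths then agree at $J$, a contradiction.

If there is a conflict, call its information set $J$. Call the action toward $x$ In and the action toward $y$ Out.

If there is none, then after possibly exchanging $x$ and $y$, the path to $x$ uses a move $(J,\mathrm{In})$ while the path to $y$ avoids $J$. Let Out be any other action at $J$.

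In both cases, perfect recall implies that the owner $j$ of $J$ differs from the owner $i$ of $I$.

Declare In and Out *allowed* at $J$, and any two actions $C,D$ allowed at $I$. At each other information set, allow exactly one action, namely the one used on the paths to $x$ and $y$ if either passes through that set. All remaining actions are *forbidden*.

There are four allowed pure profiles, which we denote IC, ID, OC and OD. Each reaches both $I$ and $J$ with probability at least $\min\{p(x),p(y)\}$. Let $\rho_C$ and $\rho_D$ be the probabilities of reaching $J$ when the action at $I$ is $C$ and $D$ respectively. Let $\rho$ be the probability of reaching $I$ when the action at $J$ is In. All three are at least $p(x)$.

For parameters $T\ge2$ and $0<\kappa\le1$, define *base rewards* as follows.

* Player $j$ receives $\kappa\rho_C/p(x)$ if $C$ is played at $x$, and $-\rho_D/p(x)$ if $D$ is played at $x$.
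* Player $i$ receives $-1$ if $D$ is played anywhere in $I$. In addition, it receives $\rho/p(x)$ if $C$ is played at $x$, and $(T+1)\rho/p(x)$ if $D$ is played at $x$.
* All other base rewards are zero.

Next, charge a player $W3^{-n}$ whenever its own $n$th move on the path is forbidden. Call the resulting rewards $r^0$.

By perfect recall, a player's earlier charges are the same at all nodes of an information set. Its later charges total at most half the current one. So we can choose $W$, independently of $\kappa$, with this property: at each information set, every leaf after an allowed action pays the owner at least $1$ more than every leaf after a forbidden action.

For rewards within $1/8$ of $r^0$, only allowed actions are greedy after the stopping time of Section 3.2. We call the greedy profile the *regime*. The bound $B$ can be chosen uniformly over these rewards and over $\kappa$.

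There is $b\in(0,1]$, depending only on the form and the $\beta_k$, for which the following hold. Given any $\eta>0$, they hold for all rewards close enough to $r^0$ and all small $\sigma$.

**(R1)** Each of the four moves In, Out, $C$, $D$ is used with probability at least $2b$ when it is greedy, and with probability in $[2b\sigma,\sigma]$ when it is not.

**(R2)** The means $m^t(e)$ are within $\eta$ of the following entries.

| Regime | In | Out | $C$ | $D$ |
|---|---|---|---|---|
| IC | $\kappa$ | $0$ | $1$ | $T$ |
| ID | $-1$ | $0$ | $1$ | $T$ |
| OC | $\kappa$ | $0$ | $0$ | $-1$ |
| OD | $-1$ | $0$ | $0$ | $-1$ |

**(R3)** In regime IC, with probability at least $b$, the episode uses both In and $C$, pays $j$ at least $\kappa-\eta$, and pays $i$ at least $1-\eta$.

Property (R1) follows from the lower bound on reaching $I$ and $J$. The table gives the conditional means at $r^0$ when the other information sets do not explore, so (R2) follows by continuity. For (R3), take the episodes that pass through $x$ without exploration.

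### 5.2 Lock-in

IC is not an equilibrium, since $D$ is the better reply to In. But player $i$ discovers this only by exploring, which is slow. Once it switches, $j$ moves to Out, and the value of $D$ collapses quickly. The next lemma shows that the slow phase takes up nearly all the time.

**Lemma 2:** Fix $T\ge2$ and $\varepsilon\in(0,1)$. There is $\kappa_0>0$ such that, for every $\kappa\in(0,\kappa_0)$ and all positive weights $w(e)$ on the four moves, $r^0$ has a neighborhood with the following property. If the rates are regular and the four moves satisfy

$$w(e)/2\le\alpha^t(e)/\gamma_t\le w(e)\qquad(t\ge t_0),\tag{3}$$

then, for patient players, the episodes outside regime IC have upper weighted frequency at most $\varepsilon$.

**Proof:** Write $u,v,c,d$ for the values of In, Out, $C$, $D$. Let $\partial u$ be the drift of $u$ divided by its weight, and similarly for the others. By (1), (3) and (R1),

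$$\partial q(e)=\lambda\,(m(e)-q(e)),$$

where $\lambda\in[b,1]$ for a greedy move and $\lambda\in[b\sigma,\sigma]$ otherwise. In particular, $|\partial q(e)|$ is at most $2B$ in the first case and $2B\sigma$ in the second. Let $w_-$ and $w_+$ be the smallest and largest weights. Set

$$\theta=b\varepsilon/40,\qquad M=10B/b,\qquad\kappa_0=\theta/(4M).$$

Once $\kappa$ and the weights are fixed, we choose constants in the order $\eta,\sigma,L,\zeta,h,\xi,\gamma$. Here $L$ is large and the others are small, each relative to all earlier choices. The notation $O(\cdot)$ hides only quantities fixed before $\eta$.

*Step 1: Bounds on the values.* After an initial duration $L_1$, independent of $L$, a quiet block satisfies

$$|v|\le2\eta,\qquad c\ge-2\eta,\qquad u\ge-3\eta.\tag{4}$$

The first two bounds follow from the tracking property. They imply that in regime OD we have $d\ge c\ge-2\eta$, and hence $\partial d\le-b/2$.

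For the third bound, consider

$$\Phi=\frac{6\sigma}{b}\frac{d}{w(D)}-\frac{u}{w(\mathrm{In})}.$$

If $\Phi\ge2.5\eta/w(\mathrm{In})$, then $u<-2\eta$, so Out is greedy. In regime OD, $\partial u\ge-2\sigma$, and the drift of $\Phi$ is at most $-\sigma$. In regime OC, $\partial u\ge b\sigma\kappa$, and the drift of $\Phi$ is at most $-b\sigma\kappa+O(\sigma^2)$. By Lemma 1, after a bounded duration $\Phi$ stays below $2.5\eta/w(\mathrm{In})+o(1)$. This gives $u\ge-3\eta$.

*Step 2: Visits to IC produce long stays.* Put $\mu=w_-b\kappa/4$. In regime IC:

* the drift of $c$ is at least $\mu$ when $c\le1-\theta/2$;
* the drift of $u$ is at least $\mu$ when $u\le\kappa/2$;
* the drifts of $d$ and $v$ are at most $2Bw_+\sigma\le\mu/2$ in absolute value.

A *trigger* is an episode after the initial duration $L_1$ that has regime IC, $c\le1-\theta$ and $|v|\le2\eta$. We claim that there are $h_0,p_0>0$, independent of $\gamma_t$, such that after a trigger the regime remains IC for duration $h_0$ with conditional probability at least $p_0$.

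Choose $h_0<1/4$ so that none of the four values can move by more than $\kappa/16$ in duration $2h_0$. Over this duration, $\gamma_t$ stays within a factor two of its value $g$ at the trigger, and $c\le1-\theta/2$. If $u\ge\kappa/4$ at the trigger, then $u>v$ throughout, and we need only keep the lead $c-d$ positive. Otherwise $u\le\kappa/2$ throughout, and we also need to keep the lead $u-v$ positive.

An episode of the kind in (R3) raises each relevant lead by at least $\mu g/4$. So with probability at least $b^n$, the first $n$ episodes raise each to at least $n\mu g/4$.

Afterwards, while the regime is IC, each relevant lead $Z$ has changes of size $O(g)$ with conditional mean at least $\mu g/4$. For a small constant $\chi>0$, the process $e^{-\chi Z/g}$ is therefore a supermartingale, stopped when the regime changes or the duration expires. The probability that $Z$ becomes nonpositive by then is at most $e^{-\chi n\mu/4}$. Choose $n$ to make this at most $1/4$. The regime cannot change while both leads are positive, so the claim holds with $p_0=b^n/2$.

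Now fix $h\le h_0$ and put

$$\ell=\frac{\theta}{16Bw_+\sigma}\ge1.$$

In a quiet block, a stay in IC that starts at a trigger and lasts for duration $h$ continues for duration at least $\ell$, unless the block ends first. To see this, let $c_0$ and $u_0$ be the values at the trigger. After a stay of duration $s\in[h,\ell+1]$, Lemma 1 without exceptional episodes and (4) give

$$\begin{aligned}
c&\ge\min\{c_0+\mu s,\ 1-\theta/2\}-o(1), & d&\le c_0+\min\{\mu s/2,\ \theta/4\}+o(1),\\
u&\ge\min\{u_0+\mu s,\ \kappa/2\}-o(1), & v&\le\min\{u_0+\mu s/2+o(1),\ 2\eta\}.
\end{aligned}$$

Since $c_0\le1-\theta$ and $\xi$ is chosen after $h$, we get $c>d$ and $u>v$. So the stay continues.

Scan the block as follows. The first trigger starts an *attempt*. If the regime changes before duration $h$, the attempt fails and ends there. Otherwise it succeeds, and we call the shortest interval of duration at least $\ell$ from the trigger a *lock*. The next trigger after the failed attempt or lock starts a new attempt.

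At most $N=L/\ell+2$ locks start in a block. The expected number of attempts is therefore at most $N/p_0$, and the failed attempts have expected total duration at most $hN/p_0$.

Call a block *good* if it is quiet and its failed attempts have total duration at most $\zeta$. By Markov's inequality and (2), our order of choices makes each late block good with conditional probability at least $1-\varepsilon/2$.

*Step 3: A low value of $C$ is soon followed by a lock.* Fix a good block. Removing the locks and the initial duration $L_1$ leaves at most $N+1$ intervals, which we call *gaps*. We treat the episodes of failed attempts as exceptional in Lemma 1. Every non-exceptional IC episode in a gap has $c>1-\theta$.

Define

$$G=\frac{d}{w(D)}+\frac{Mu}{w(\mathrm{In})},\qquad F=G+\frac{c}{w(C)},\qquad S=\frac1{w(C)}+\frac1{w(D)}+\frac{M}{w(\mathrm{In})}.$$

From (4), (R2) and $2M\kappa\le\theta/2$, we obtain these bounds.

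* In ID, $\partial u\le-b/2$. So $F$ and $G$ have drift at most $4B-5B\le-1$.
* In OD, $\partial u\le0$ and $\partial d\le-b/2$. So $F$ and $G$ have drift at most $-b/4$.
* In OC, $\partial u\le2\kappa\sigma$, and $F$ has drift at most $\partial c+O(\sigma)$. If $d\ge-1/2$, then $\partial d\le-b\sigma/3$, and $G$ has drift at most $-b\sigma/6$.
* In IC with $c>1-\theta$, $F$ has drift at most $\theta+\eta+2B\sigma+2M\kappa\le2\theta$.

We claim that a gap ends within a duration $\tau=O(1/\eta+\eta/\sigma)$ of any of its episodes with $c\le1-2\theta$. Note that $\sigma\tau$ can be made arbitrarily small.

Suppose that the gap continues for duration $\tau$ after such an episode. As long as $c\le1-\theta$, regime IC occurs only exceptionally. In the other regimes, $\partial c\le2B\sigma$ whenever $c\ge\eta$. Lemma 1 then gives

$$c\le1-2\theta+2Bw_+\sigma\tau+o(1)<1-\theta.$$

By induction over episodes, IC is exceptional throughout this stretch. We now follow the stretch through three stages.

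(i) Suppose $F\ge3S\eta$. Then one of $c,d,u$ is at least $3\eta$. In regime OC we have $u\le v\le2\eta$ and $d\le c$, so $c\ge3\eta$ and $\partial c\le-2b\eta$. Thus $F$ has drift at most $-b\eta$ in each of ID, OD and OC. Within duration $O(1/\eta)$, we reach $F\le3S\eta+o(1)$, and hence $G\le6S\eta$.

(ii) While $d\ge-4\eta$, the function $G$ is at least $-4S\eta$ and has drift at most $-b\sigma/6$ in each of these three regimes. So $d<-4\eta$ occurs within a further duration $O(\eta/\sigma)$.

(iii) While $d<-2\eta$, the action $C$ is greedy, so every non-exceptional episode has regime OC. There $\partial d<0$ whenever $d\ge-4\eta$. By Lemma 1, $d$ stays at most $-4\eta+o(1)$ for the rest of the stretch. Every remaining non-exceptional episode therefore has regime OC, with $u\le2\eta$ and $\partial u\ge b\sigma\kappa/2$. Since $u$ starts at or above $-3\eta$, this can continue only for duration $O(\eta/\sigma)$.

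If the constant in $\tau$ is large enough, the three stages together last less than $\tau$. This contradiction proves the claim.

*Step 4: Counting.* Delete the last duration $\tau$ of a gap. In what remains, $c>1-2\theta$. Apart from exceptional episodes, $F$ then has drift at most $2\theta$ in IC and at most $-b/4$ in each other regime. Also $|F|\le SB$.

Summing the changes of $F$ shows that, if the remaining part has duration $s$, its episodes outside IC have duration at most $8\theta s/b+O(1)$. Locks have regime IC. So the duration outside IC in the whole block is at most

$$L_1+1+\frac{\varepsilon}{5}(L+1)+\Bigl(\frac L\ell+3\Bigr)\bigl(\tau+O(1)\bigr).$$

We have $(\tau+O(1))/\ell=O(\eta+\sigma/\eta)$. Choosing $\eta$, $\sigma$ and $L$ in turn makes the displayed quantity at most $\varepsilon L/2$. Allowing for blocks that are not good, the conditional expected share outside IC is at most $\varepsilon$. The strong law of Section 3.2 completes the proof. □

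### 5.3 Failure of convergence

**Theorem 2:** Every non-transparent form with perfect recall has a node $x$ and a player $i$ such that, for every $\varepsilon\in(0,1)$, both of the following hold on a nonempty open set of rewards.

(a) Every CCE reaches $x$ with probability less than $\varepsilon$ and gives $i$ expected reward less than $\varepsilon$.

(b) For patient players with constant rates, the lower limits of the frequency of $x$ and of the average reward of $i$ are both at least $p(x)-\varepsilon$.

**Proof:** Use the construction above with $T>3/\varepsilon$ and $\kappa\le p(x)/(T(T+1))$.

Consider a CCE at $r^0$. Let $p(x)X$ be the probability of reaching $x$, and let $p(x)X_D$ be the probability that $D$ is played there.

Player $j$ can obtain $0$ by playing Out and only allowed actions. Its equilibrium reward is at most $\kappa-\rho_DX_D$. Hence $X_D\le\kappa/p(x)$. The equilibrium reward of $i$ therefore satisfies

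$$U_i\le\rho X+(T+1)X_D\le\rho X+1/T.$$

If $i$ switches to $D$ and only allowed actions, the probability of reaching $x$ does not decrease. Thus

$$U_i\ge(T+1)\rho X-1.$$

Together these inequalities give $\rho X\le2/T$. It follows that $p(x)X\le2/T<\varepsilon$ and $U_i\le3/T<\varepsilon$. CCEs lie in a compact set, and a limit of CCEs of converging games is a CCE of the limit game. So (a) holds near $r^0$.

For (b), take $\kappa$ small enough to apply Lemma 2 with $\varepsilon/(4B)$ in place of $\varepsilon$. Let $w(e)$ be the number $w_k$ of the owner of $e$. At $r^0$, the profile IC reaches $x$ with probability $p(x)$ and gives $i$ expected reward $\rho\ge p(x)$. For nearby rewards and small $\sigma$, both quantities are at least $p(x)-\varepsilon/2$ in regime IC. The other regimes lower either average by at most $\varepsilon/2$. The strong law gives (b). □

Counting rates depend on past play, so (3) need not hold for them. It would hold, however, if play stayed near equilibrium.

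**Theorem 3:** For every non-transparent form with perfect recall and every $\omega\in(0,1]$, there are $\delta>0$ and a nonempty open set of rewards with the following property. Each of these games has a unique sequential equilibrium $\pi$, and patient players with counting rates satisfy

$$\limsup_t\|\nu_t-\nu^\pi\|\ge\delta.$$

**Proof:** Choose $T$ and $\kappa$ so that Theorem 2(a) holds at $r^0$ with $\varepsilon=p(x)/4$, and so that Lemma 2 applies with $\varepsilon=1/4$. This choice does not depend on the weights.

Near $r^0$, a sequential equilibrium uses no forbidden action, since such an action is strictly worse under every belief. It must therefore be a Nash equilibrium of the remaining $2\times2$ game. In that game, $j$ strictly prefers In against $C$ and Out against $D$, while $i$ strictly prefers $D$ against In and $C$ against Out. So the equilibrium is unique, is completely mixed, and varies continuously with the rewards.

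Let $\nu^0$ be its leaf distribution at $r^0$, and let $f(e)>0$ be the probability of each of the four moves under $\nu^0$. Put

$$w(e)=(0.7f(e))^{-\omega},\qquad\delta=\min\Bigl\{p(x)/8,\ \min_ef(e)/10\Bigr\}.$$

Take a neighborhood of $r^0$ on which Lemma 2 applies with these weights and $\|\nu^\pi-\nu^0\|\le\delta$.

Consider the event $\limsup_t\|\nu_t-\nu^\pi\|<\delta$. On it, the frequency of each of the four moves eventually lies in $[0.8f(e),1.2f(e)]$. Hence (3) holds from some episode on.

By Lemma 2 and the clipping argument, almost surely on this event regime IC has lower weighted frequency at least $3/4$. The strong law for martingales then shows that $x$ has lower weighted frequency at least

$$\tfrac34\,p(x)(1-H\sigma)>p(x)/2.$$

On the same event, the ordinary frequency of $x$ is eventually at most $p(x)/4+2\delta\le p(x)/2$. Since $\gamma_t$ is decreasing with infinite sum, summation by parts gives the same bound on the upper weighted frequency of $x$. The event therefore has probability zero. □

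Theorems 1, 2 and 3 give the characterization.

**Corollary 2:** Fix a finite form with perfect recall and either kind of learning rates. MQ-learning is collectively convergent for Lebesgue-almost all rewards if and only if the form is transparent.

## 6. A ZERO-SUM EXAMPLE

Return to Figure 1. For $T\ge2$ and $\kappa'>0$, let player 1 pay player 2 the following amounts.

| Out | $C$ at $x$ | $D$ at $x$ | $C$ at $y$ | $D$ at $y$ |
|---|---|---|---|---|
| $2+\kappa'$ | $2$ | $2T+1$ | $0$ | $-1$ |

**Corollary 3:** Fix $T\ge2$ and $\varepsilon>0$, and let $\kappa'$ be sufficiently small. Player 1's unique optimal strategy chooses In with probability $1/(2T-1)$. Yet for patient players with constant rates, player 1 chooses In on a long-run fraction of at least $1-\varepsilon$ of its turns.

**Proof:** Best replies cycle, so the equilibrium is unique and mixed. Player 2 is indifferent exactly when In has probability $1/(2T-1)$.

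Write $\kappa'=\kappa(2T-1)/(1+\kappa)$. At the leaves following $I$, player 2's rewards are those of $r^0$. At the leaves following $J$, player 1's rewards are those of $r^0$ multiplied by $(2T-1)/(1+\kappa)$ and shifted by $-2-\kappa'$. No other rewards enter an update. A positive affine change of a player's rewards and initial values leaves play unchanged, so Lemma 2 and the strong law apply. □

## 7. RELATED WORK

Huang and Sycara [6] introduced MQ-learning and distinguished individual from collective convergence. Jehiel and Samet [7] analyzed the averaging version, and Laslier and Walliser [10] analyzed cumulative proportional reinforcement. These results concern games in which every node is observed. Theorem 1 uses the same backward induction, and Theorems 2 and 3 show that its conclusion holds for no larger class of forms.

Transparency amounts to perfect recall for all players taken together, and conditions of this kind have a long history. Dalkey [3] and Birch [2] studied information patterns that guarantee pure equilibria. Koller and Milch [8] solved games backward when their graph of strategic relevance is acyclic. Those works concern the existence and computation of equilibria rather than the long-run averages of learners.

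It is known that independent Q-learners can sustain non-equilibrium play in particular simultaneous games. Wunder, Littman and Babes [13] found this in a deterministic model of $\varepsilon$-greedy learning in the prisoner's dilemma. Banchio and Mantegazza [1] used a continuous-time approximation to trace it to the unequal speeds at which values are updated, and called the effect spontaneous coupling. That mechanism is the starting point for Lemma 2. Dolgopolov [4] studied the prisoner's dilemma as exploration vanishes. To our knowledge, earlier work neither characterizes the forms in which the failure can occur nor proves it almost surely, from all initial values, in each of them. A different source of non-convergence, cycling by a single learner who pools alternatives into coarse classes, appears in [14].

Other learning rules behave differently. Leslie and Collins [11] divide each update by the probability of the chosen action. With smoothed best responses, they obtain convergence in two-player zero-sum matrix games, and Sayin et al. [12] extend that approach to Markov games. The regret-based dynamics of Farina et al. [5] approach the extensive-form correlated equilibria of any game with perfect recall. Theorem 2 shows that MQ-learning with constant rates has no such guarantee in any non-transparent form.

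## 8. CONCLUSIONS

Against fixed opponents, perfect recall is enough for MQ-learning to approach a best reply for almost all rewards. When all agents learn, the corresponding guarantee holds exactly in the transparent forms. Observing every action is not sufficient: an agent must also know the information on which earlier actions were based.

The characterization concerns guarantees over rewards, and particular games on a non-transparent form may still be learned. For counting rates we proved that the empirical distribution fails to converge to equilibrium, while the stronger separation in Theorem 2 is proved only for constant rates. It remains open which forms guarantee convergence under Boltzmann exploration, or under updates normalized as in [11].
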